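\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{A Short Proof of the Exact Solution of a Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ziyin, Li and Meng determined the global minima of a deep linear network with a scalar output, weight decay and noisy neurons. This work derives their theorem from one identity: the loss of any network equals the loss of an explicit network with identical neurons in each layer, plus a sum of squares. The identity is the Pythagorean theorem applied twice, and the structure of the minima follows by setting the squares to zero. The proof treats all depths at once and allows arbitrary widths, layer-dependent noise and weight decay, and a singular input covariance. It also gives information on approximate minima and extends to strictly convex losses when the noise is identically distributed within each layer.
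\end{abstract}

\section{Introduction}
Weight decay and dropout are often used together, but there are few models in which their joint effect can be computed. One such model is the deep linear net with a scalar output. \citet{ziyin2022exact} showed that, at any global minimum, every layer has rank one, the neurons of a layer agree up to sign, and the first layer solves a ridge regression. This solution underlies the theory of phase transitions in \citet{ziyin2022phase}. Its original proof first solves the two-layer net by an exchange argument and then proceeds by induction on the depth.

In this work, we prove the theorem directly. The loss function is
\begin{equation}\label{eq: loss}
    L(\theta)=\E\Big(\underbrace{U^T N_D W^{(D)}\cdots N_1W^{(1)}x}_{f}-y\Big)^2+\gamma_u\|U\|^2+\sum_{k=1}^D\gamma_k\|W^{(k)}\|^2,
\end{equation}
where $D\geq 1$ is the number of hidden layers, $\theta$ collects the weights $U\in\mathbb{R}^{d_D}$ and $W^{(k)}\in\mathbb{R}^{d_k\times d_{k-1}}$, and $\gamma_u,\gamma_1,\dots,\gamma_D>0$. The data $(x,y)\in\mathbb{R}^d\times\mathbb{R}$ have any distribution with finite second moments. The matrix $N_k=\diag(\epsilon^{(k)}_1,\dots,\epsilon^{(k)}_{d_k})$ holds the noise of layer $k$. The variables $\epsilon^{(k)}_j$ are independent of each other and of the data, with mean $1$ and variance $\sigma_k^2\in(0,\infty)$.

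Our main contribution is an exact decomposition of Eq.~\eqref{eq: loss} that holds at every $\theta$ (Lemma~\ref{lemma: identity}). It has three consequences:
\begin{enumerate}
    \item Depth needs no separate argument;
    \begin{itemize}
        \item all layers are handled together, and the two-layer theorem becomes a corollary.
    \end{itemize}
    \item No lower bound on the noise or on the weight decay is needed;
    \begin{itemize}
        \item the structure of the minima comes from the vanishing of squares, so there is no chain of inequalities whose equality cases must be traced.
    \end{itemize}
    \item The argument gives more than the theorem;
    \begin{itemize}
        \item nearly optimal nets are nearly of rank one, and a small change covers the logistic loss.
    \end{itemize}
\end{enumerate}

\textbf{Organization}: Section~\ref{sec: related} compares the proof with earlier ones. Section~\ref{sec: two layer} illustrates it on a two-layer net, Section~\ref{sec: deep} states the identity and the main theorem, and Section~\ref{sec: implications} gives the extensions. Full proofs are in Appendix~\ref{app: proofs}. The entire proof of the main theorem consists of Definition~\ref{def: uniform} and Sections~\ref{app: identity} and~\ref{app: main}, and it uses no result from the literature.

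\textbf{Notation}. We set $W^{(D+1)}:=U^T$, $\gamma_{D+1}:=\gamma_u$, $d_0:=d$, $d_{D+1}:=1$ and $A_0:=\E[xx^T]$. Vectors carry the Euclidean norm and matrices the Frobenius norm. $W_{j:}$ is row $j$ of $W$, and $\E_\epsilon$ averages over the noise with the data held fixed. The end-to-end vector $w$ is given by $w^T:=W^{(D+1)}\cdots W^{(1)}$. Finally,
\begin{equation}
    \eta_k:=\frac{1}{d_k}\sum_{j=1}^{d_k}\epsilon^{(k)}_j,\qquad \eta:=\prod_{k=1}^D\eta_k,\qquad \kappa:=\E[\eta^2]=\prod_{k=1}^D\Big(1+\frac{\sigma_k^2}{d_k}\Big).
\end{equation}

\section{Related Works}\label{sec: related}
The proof in \citet{ziyin2022exact} has five parts: a rescaling of single neurons (their Lemma~1), an exchange argument on pairs of neurons (Lemma~2), the solution of the two-layer net (Theorem~1), an induction on the depth with transformed inputs and labels (Proposition~4), and a rescaling of whole layers (Lemma~3). We keep two short, standard computations from it and redo them below: the rescaling of layers, and the ridge regression for the first layer. Lemma~\ref{lemma: identity} and one covariance computation replace the rest.

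Each regularizer has also been studied alone. Weight decay acts as a Schatten quasi-norm on the end-to-end map \citep[see, e.g.,][]{wang2021parallel}, and aligned rank-one layers are familiar in noiseless linear nets \citep{ji2019gradient,kuzborskij2025low}. For dropout without weight decay, \citet{mianjy2019dropout} expand the variance of the output over subsets of layers and bound each term by the Cauchy--Schwarz inequality. For a scalar output their bound reads $\E[f^2]\geq\kappa\, w^TA_0w$. The constant $\kappa$ and the use of nets with identical neurons as competitors both appear in their work.

The closest recent work is \citet{chakravarty2026landau}. Assuming $A_0\succ0$, $\E[xy]\neq0$ and a common regularization strength, they minimize the loss over the factorizations of a fixed $w$ and obtain an exact effective loss in which the noise replaces $A_0$ by $\kappa A_0$. The shortest proof of the theorem that we know along these lines has four steps before the ridge regression:\footnote{We rely on the account in their Section~2 and have not consulted their appendix. The four steps are our reconstruction of how this approach yields the theorem.} (i) bound the weight decay by submultiplicativity and the AM--GM inequality; (ii) bound the noise by Cauchy--Schwarz, layer by layer; (iii) check that one net attains both bounds; (iv) determine every case of equality. We also compare nets with the same $w$. The difference is that our competitor is obtained by orthogonal projection, so the gap between the two losses is known exactly. Steps (i)--(iii) become a single identity, and the rank-one form sought in step (iv) is written in its remainder.

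\section{Two-layer Linear Net}\label{sec: two layer}
This section shows the idea for $D=1$; the general proof does not depend on it. Write $W=W^{(1)}$ and $U=\|U\|q$ with $q$ a unit vector, and let $\bar q=(1,\dots,1)^T/\sqrt{d_1}$. The mean output depends on $W$ only through the row $q^TW$. We keep this row and share it equally among the neurons, by setting $\bar U=\|U\|\bar q$ and $\bar W=\bar q q^TW$. Lemma~\ref{lemma: identity} then reads
\begin{equation}
    L(U,W)=L(\bar U,\bar W)+\sigma_1^2\sum_{j=1}^{d_1}\E\Big(U_jW_{j:}x-\frac{w^Tx}{d_1}\Big)^2+\gamma_1\|W-qq^TW\|^2.
\end{equation}
At a global minimum the last two terms vanish. The last one gives $W=qq^TW$, so neuron $j$ contributes $q_j^2\,w^Tx$ to the mean output. The other one then gives $q_j^2=1/d_1$, unless the output is zero. This is the structural part of the following result.

\begin{theorem}[\citealp{ziyin2022exact}, Theorem 1]\label{theo: two layer}
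    Let $D=1$ and $M_b:=b^2(\sigma_1^2+d_1)A_0+\gamma_1I$. If $\|\E[xy]\|^2\leq\gamma_u\gamma_1$, the origin is the only global minimum. Otherwise, the global minima are exactly
    \begin{equation}\label{eq: two layer}
        U=b\rr,\qquad W=b\,\rr\,\E[xy]^TM_b^{-1},\qquad \rr\in\{\pm1\}^{d_1},
    \end{equation}
    where $b$ is the unique positive root of $\|M_b^{-1}\E[xy]\|^2=\gamma_u/\gamma_1$.
\end{theorem}
\textit{Proof Sketch}. Theorem~\ref{theo: main} gives the form of the minima, and the left-hand side of the equation for $b$ is monotone in $b$. $\square$

\section{Direct Proof for an Arbitrary-Depth Linear Net}\label{sec: deep}
In a deep net, we follow the output backward to find the one direction in each layer that affects the mean prediction. We then replace that direction by the uniform one.

\subsection{Main Result}
\begin{definition}\label{def: uniform}
    Given $\theta$, let $q_{D+1}:=1$. For $k=D+1,\dots,1$, define $\beta_k\geq0$ and a unit vector $q_{k-1}\in\mathbb{R}^{d_{k-1}}$ by
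    \begin{equation}\label{eq: q}
        q_k^TW^{(k)}=\beta_kq_{k-1}^T,
    \end{equation}
    choosing any unit vector if $\beta_k=0$. Let $\bar q_0:=q_0$, and $\bar q_k:=(1,\dots,1)^T/\sqrt{d_k}$ for $k\geq1$. The \emph{uniform net} $\bar\theta$ has the weights $\bar W^{(k)}:=\beta_k\bar q_k\bar q_{k-1}^T$, and its output is denoted by $\bar f$.
\end{definition}

\begin{lemma}\label{lemma: identity}
    For every $\theta$, with $f$ and $\bar f$ evaluated on the same data and noise,
    \begin{equation}\label{eq: identity}
        L(\theta)=L(\bar\theta)+\E(f-\bar f)^2+\sum_{k=1}^{D+1}\gamma_k\big\|W^{(k)}-\beta_kq_kq_{k-1}^T\big\|^2.
    \end{equation}
\end{lemma}
\textit{Proof Sketch}. All neurons of a layer have the same correlation with the layer average $\eta_k$, which makes $f-\bar f$ orthogonal to $\bar f-y$. Also, $\beta_kq_kq_{k-1}^T$ is an orthogonal projection of $W^{(k)}$. Apply the Pythagorean theorem to both. $\square$

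We can now state the main theorem.

\begin{theorem}[\citealp{ziyin2022exact}, Theorem 2]\label{theo: main}
    At every global minimum of Eq.~\eqref{eq: loss}, there are sign vectors $\rr_k\in\{\pm1\}^{d_k}$ and scalars $b_2,\dots,b_D,b_u\geq0$ such that
    \begin{equation}\label{eq: solution}
    \begin{cases}
        U=b_u\rr_D;\\
        W^{(k)}=b_k\rr_k\rr_{k-1}^T\qquad(2\leq k\leq D);\\
        W^{(1)}=B\mu\,\rr_1\E[xy]^T\big[B^2s^2(\sigma_1^2+d_1)A_0+\gamma_1I\big]^{-1},
    \end{cases}
    \end{equation}
    where $B=b_u\prod_{k=2}^Db_k$, $\mu=\prod_{k=2}^Dd_k$ and $s^2=\prod_{k=2}^Dd_k(\sigma_k^2+d_k)$. Moreover, with $b_1:=\|W^{(1)}_{j:}\|/\sqrt d$ (the same for all $j$) and $b_{D+1}:=b_u$,
    \begin{equation}\label{eq: balance}
        \gamma_{k+1}d_{k+1}b_{k+1}^2=\gamma_kd_{k-1}b_k^2\qquad(1\leq k\leq D).
    \end{equation}
\end{theorem}
\textit{Proof Sketch}. The squares in Eq.~\eqref{eq: identity} vanish, so the layers have rank one and $f=\bar f$. The covariance of this last equation with $\epsilon_j^{(k)}$ gives $q_{k,j}^2=1/d_k$. A rescaling gives Eq.~\eqref{eq: balance}, and a ridge regression gives $W^{(1)}$. $\square$

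\begin{remark}
    The original statement writes $\gamma_w$ for $\gamma_1$ and omits the layer index of $\sigma_k^2$. We keep the index because the variances may differ between layers.
\end{remark}

\subsection{Which Nets of This Form are Global Minima?}
Theorem~\ref{theo: main} is a necessary condition. Its converse involves a function of one variable, which for equal widths, variances and weight decays is the effective loss of \citet{ziyin2022phase}.

\begin{proposition}\label{prop: converse}
    Global minima exist. They are exactly the nets in Eq.~\eqref{eq: solution} with arbitrary sign vectors and with $\gamma_kd_kd_{k-1}b_k^2=t$ for $2\leq k\leq D+1$, where $t$ minimizes
    \begin{equation}
        g(t):=\E[y^2]+Dt-t^D\,\E[xy]^T\big[\kappa t^DA_0+\Gamma I\big]^{-1}\E[xy]
    \end{equation}
    over $t\geq0$, and $\Gamma:=\gamma_1\cdots\gamma_{D+1}$.
\end{proposition}
\textit{Proof Sketch}. By Theorem~\ref{theo: main}, it suffices to minimize over these nets, and their loss is $g(t)$. $\square$

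\section{Implications}\label{sec: implications}
\textbf{Approximate minima}. Lemma~\ref{lemma: identity} does not require $\theta$ to be optimal. If $L(\theta)\leq\min L+\delta$, it gives
\begin{equation}
    \E(f-\bar f)^2+\sum_{k=1}^{D+1}\gamma_k\big\|W^{(k)}-\beta_kq_kq_{k-1}^T\big\|^2\leq\delta.
\end{equation}
A nearly optimal net is thus close to a chain of aligned rank-one layers, and its output is close to that of a net with identical neurons. The bound contains no factor that depends on the depth, the widths or the data.

\textbf{Layers without noise}. The identity remains true if some $\sigma_k=0$, so the global minima still have aligned rank-one layers. The loss of such a net does not depend on the unit vector $q_k$ of a noiseless layer (see Eq.~\eqref{eq: rank one output}). The two regularizers therefore have separate roles: weight decay forces rank one, and the noise of layer $k$ forces the entries of $q_k$ to have equal magnitude.

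\textbf{Other loss functions}. The output $\bar f$ is also the average of $f$ over all permutations of the noise within each layer. Jensen's inequality can then take the place of the first Pythagorean identity, as in the classical symmetrization of estimators \citep{halmos1946theory}.

\begin{proposition}\label{prop: convex}
    Let the noise be identically distributed within each layer. Replace $(f-y)^2$ in Eq.~\eqref{eq: loss} by a measurable loss $\ell(f,y)$ that is strictly convex in $f$ and satisfies $0\leq\ell(f,y)\leq C(1+f^2+y^2)$ for some constant $C$. Then Theorem~\ref{theo: main} holds with the last line of Eq.~\eqref{eq: solution} replaced by $W^{(1)}=\rr_1v^T$ for some $v\in\mathbb{R}^d$.
\end{proposition}
This covers, for example, binary classification with the logistic loss, dropout and weight decay.

\section{Conclusion}
We have obtained the exact solution of \citet{ziyin2022exact} from a single comparison between a net and its uniform version. The two losses differ by a sum of squares, and these squares display the structure of the minima. The scalar output is what allows Definition~\ref{def: uniform} to start from a single direction. With several outputs, one has to follow a subspace through the layers, and the argument given here does not cover that case.

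\begin{thebibliography}{9}
\bibitem[Chakravarty et~al.(2026)]{chakravarty2026landau}
Chakravarty, J., Jain, D., Kourkoulou, I., and Maloney, A. (2026). Landau theory of regularized neural networks: critical exponents and initialization. arXiv:2612.27377.

\bibitem[Halmos(1946)]{halmos1946theory}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17(1):34--43.

\bibitem[Ji and Telgarsky(2019)]{ji2019gradient}
Ji, Z. and Telgarsky, M. (2019). Gradient descent aligns the layers of deep linear networks. In \emph{International Conference on Learning Representations}.

\bibitem[Kuzborskij and Abbasi-Yadkori(2025)]{kuzborskij2025low}
Kuzborskij, I. and Abbasi-Yadkori, Y. (2025). Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340.

\bibitem[Mianjy and Arora(2019)]{mianjy2019dropout}
Mianjy, P. and Arora, R. (2019). On dropout and nuclear norm regularization. In \emph{International Conference on Machine Learning}. arXiv:1905.11887.

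\bibitem[Wang et~al.(2021)]{wang2021parallel}
Wang, Y., Ergen, T., and Pilanci, M. (2021). Parallel deep neural networks have zero duality gap. arXiv:2110.06482.

\bibitem[Ziyin et~al.(2022)]{ziyin2022exact}
Ziyin, L., Li, B., and Meng, X. (2022). Exact solutions of a deep linear network. In \emph{Advances in Neural Information Processing Systems 35}. arXiv:2202.04777.

\bibitem[Ziyin and Ueda(2022)]{ziyin2022phase}
Ziyin, L. and Ueda, M. (2022). Exact phase transitions in deep learning. arXiv:2205.12510.
\end{thebibliography}

\appendix
\section{Proofs}\label{app: proofs}

\subsection{Proof of Lemma~\ref{lemma: identity}}\label{app: identity}
\textit{Proof}. By Eq.~\eqref{eq: q}, the end-to-end vector of $\theta$ is $w=\beta_1\cdots\beta_{D+1}q_0$, which is also that of $\bar\theta$. Since $\bar q_k^TN_k\bar q_k=\eta_k$, we have $\bar f=\eta\,w^Tx$.

The noises of different layers are independent, with $\E[N_k]=I$ and $\E[\eta_kN_k]=(1+\sigma_k^2/d_k)I$. Hence
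\begin{equation}
    \E_\epsilon[f]=w^Tx,\qquad \E_\epsilon[\eta f]=\kappa\,w^Tx.
\end{equation}
These formulas involve the net only through $w$, so they hold for $\bar f$ too. For fixed data, $f-\bar f$ is therefore orthogonal to $1$ and to $\eta$, and thus to $\bar f-y=\eta\,w^Tx-y$. This gives
\begin{equation}\label{eq: pythagoras output}
    \E(f-y)^2=\E(\bar f-y)^2+\E(f-\bar f)^2.
\end{equation}
Next, the matrix $q_kq_{k-1}^T$ has norm $1$, and its inner product with $W^{(k)}$ is $q_k^TW^{(k)}q_{k-1}=\beta_k=\|\bar W^{(k)}\|$. This gives
\begin{equation}\label{eq: pythagoras weights}
    \|W^{(k)}\|^2=\|\bar W^{(k)}\|^2+\big\|W^{(k)}-\beta_kq_kq_{k-1}^T\big\|^2.
\end{equation}
Multiply Eq.~\eqref{eq: pythagoras weights} by $\gamma_k$, sum over $k$, and add Eq.~\eqref{eq: pythagoras output}. $\square$

\subsection{Proof of Theorem~\ref{theo: main}}\label{app: main}
\textit{Proof}. Let $\theta$ be a global minimum. Then $L(\theta)\leq L(\bar\theta)<\infty$, so Lemma~\ref{lemma: identity} gives
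\begin{equation}\label{eq: vanish}
    W^{(k)}=\beta_kq_kq_{k-1}^T\quad\text{for all }k,\qquad f=\bar f\quad\text{almost surely}.
\end{equation}

\emph{Step 1: signs.} Substituting the first equation into the second, we have almost surely
\begin{equation}\label{eq: rank one output}
    f=w^Tx\prod_{k=1}^D\Big(\sum_jq_{k,j}^2\,\epsilon_j^{(k)}\Big)=w^Tx\prod_{k=1}^D\Big(\sum_j\frac{1}{d_k}\,\epsilon_j^{(k)}\Big).
\end{equation}
If $w^Tx=0$ almost surely, then $f=0$. The origin has the same output and no penalty, so $\theta=0$, and the theorem holds with all $b_k=0$.

Otherwise, because the noise is independent of $x$, the two products in Eq.~\eqref{eq: rank one output} are equal almost surely. Each has independent factors of mean $1$, so their covariances with $\epsilon^{(k)}_j$ are $\sigma_k^2q_{k,j}^2$ and $\sigma_k^2/d_k$, respectively. Thus $q_k=\rr_k/\sqrt{d_k}$ with $\rr_k\in\{\pm1\}^{d_k}$ for $1\leq k\leq D$. Setting $b_k:=\beta_k/\sqrt{d_kd_{k-1}}$, we obtain the first two lines of Eq.~\eqref{eq: solution}, and $W^{(1)}=\rr_1v^T$ for a vector $v$ of norm $b_1\sqrt d$.

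\emph{Step 2: balance.} Multiplying $W^{(k+1)}$ by $a>0$ and dividing $W^{(k)}$ by $a$ does not change $f$. Hence $a=1$ minimizes $a^2\gamma_{k+1}\beta_{k+1}^2+a^{-2}\gamma_k\beta_k^2$, and differentiating gives $\gamma_{k+1}\beta_{k+1}^2=\gamma_k\beta_k^2$. Dividing by $d_k$ gives Eq.~\eqref{eq: balance}.

\emph{Step 3: first layer.} With the upper layers fixed and $W^{(1)}=\rr_1v^T$ for any $v\in\mathbb{R}^d$, the output is $Bd_1\mu\,\eta\,v^Tx$. Since $\E[\eta]=1$ and $d_1\mu^2\E[\eta^2]=s^2(\sigma_1^2+d_1)$, the loss is
\begin{equation}\label{eq: ridge}
    d_1\big(v^TMv-2B\mu\,v^T\E[xy]\big)+\E[y^2]+\sum_{k=2}^{D+1}\gamma_kd_kd_{k-1}b_k^2,
\end{equation}
where $M:=B^2s^2(\sigma_1^2+d_1)A_0+\gamma_1I$ is positive definite. Its only minimizer is $v=B\mu M^{-1}\E[xy]$, which is the last line of Eq.~\eqref{eq: solution}. $\square$

\subsection{Proof of Proposition~\ref{prop: converse}}
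\textit{Proof}. The loss is continuous and tends to infinity with $\|\theta\|$, so it has a global minimum. By Eq.~\eqref{eq: balance}, the quantity $\gamma_kd_kd_{k-1}b_k^2$ does not depend on $k$ at a global minimum. Every global minimum thus belongs to the family in the statement for some $t\geq0$, and it remains to compute the loss on this family. For any $t\geq 0$ and any signs,
\begin{equation}
    d_1B^2\mu^2=\frac{\gamma_1t^D}{\Gamma},\qquad M=\frac{\gamma_1}{\Gamma}\big[\kappa t^DA_0+\Gamma I\big].
\end{equation}
At $v=B\mu M^{-1}\E[xy]$, Eq.~\eqref{eq: ridge} therefore equals
\begin{equation}\label{eq: value}
    \E[y^2]+Dt-d_1B^2\mu^2\,\E[xy]^TM^{-1}\E[xy]=g(t),
\end{equation}
as required. $\square$

\subsection{Proof of Theorem~\ref{theo: two layer}}
\textit{Proof}. Let $c:=\E[xy]$. A global minimum exists by Proposition~\ref{prop: converse}. By Theorem~\ref{theo: main}, each one has the form~\eqref{eq: two layer} with $b\geq0$ and $\gamma_ub^2=\gamma_1b^2\phi(b)$, where $\phi(b):=\|M_b^{-1}c\|^2$. So either $b=0$, which gives the origin, or $\phi(b)=\gamma_u/\gamma_1$. If $c=0$, only the first case is possible.

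Let $c\neq0$. If $A_0n=0$, then $n^Tx=0$ almost surely, and so $n^Tc=0$. In an orthonormal eigenbasis of $A_0$ with eigenvalues $a_i$, we thus have
\begin{equation}
    \phi(b)=\sum_{i:\,a_i>0}\frac{c_i^2}{[b^2(\sigma_1^2+d_1)a_i+\gamma_1]^2},
\end{equation}
which decreases strictly from $\|c\|^2/\gamma_1^2$ to $0$ on $[0,\infty)$. The equation $\phi(b)=\gamma_u/\gamma_1$ has a positive root if and only if $\|c\|^2>\gamma_u\gamma_1$, and the root is then unique.

By Eq.~\eqref{eq: value}, the loss of the net~\eqref{eq: two layer} is $\E[y^2]+d_1b^2(\gamma_u-c^TM_b^{-1}c)$ for any $b\geq0$ and any $\rr$. When $\|c\|^2>\gamma_u\gamma_1$, this is less than $L(0)=\E[y^2]$ for small $b>0$. The origin is then excluded, and the positive root gives a global minimum for every $\rr$. $\square$

\subsection{Proof of Proposition~\ref{prop: convex}}
\textit{Proof}. For a tuple of permutations $\pi=(\pi_1,\dots,\pi_D)$, let $f_\pi$ be the output of $\theta$ after the diagonal entries of each $N_k$ are permuted by $\pi_k$. Each pair $(f_\pi,y)$ has the same distribution as $(f,y)$. The average of the permuted $N_k$ over $\pi_k$ is $\eta_kI$, so the average of $f_\pi$ over $\pi$ is $\eta\,w^Tx=\bar f$. Jensen's inequality for this finite average gives
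\begin{equation}
    \E[\ell(\bar f,y)]\leq\E[\ell(f,y)]<\infty.
\end{equation}
By strict convexity, equality requires all the $f_\pi$ to agree almost surely, and then $f=\bar f$ almost surely. Together with Eq.~\eqref{eq: pythagoras weights}, this shows that Eq.~\eqref{eq: vanish} holds at every global minimum. Steps 1 and 2 of Section~\ref{app: main} do not use the form of the data term and apply unchanged. $\square$

\end{document}
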